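\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,float}
\usepackage[parfill]{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Stable Matching in Few Rounds:\\ Persistence versus Path Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds of interaction a market with $n$ contracts needs to reach a stable matching when choice correspondences are private. If all agents satisfy substitutability (SUB) and Individually Rational Persistence (IRP), a randomized process of simultaneous offers reaches an exactly stable many-to-many matching in $O(\log^2 n)$ rounds with high probability. The process needs no clearinghouse, offers each contract at most once, and never revokes an acceptance. Under path independence, every protocol with messages of polynomial length needs $\Omega(n/\log n)$ rounds in the worst case. It needs $\Omega(n/\log^2 n)$ rounds when one side satisfies SUB and IRP and the other is path independent. Persistence on both sides therefore makes stability exponentially faster to reach. Our process leaves firms' private computation unrestricted, and we show that polynomially many evaluations of the choice correspondences cannot deliver the same speed.
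\end{abstract}

\section{Introduction}

An existence theorem for stable matchings does not say whether a market has time to find one. Offers take time to make and to answer, and markets often close before the process has run its course \citep{rx}. When agents have short preference lists, a clearinghouse can collect the lists and compute the outcome. General choice correspondences can take exponentially many bits to describe, so this remedy is not available for them. The market must proceed in rounds, with agents responding to what they have learned so far.

Two domains of choice behavior known to guarantee stability are of interest here. The classical one is path independence (PI), studied by \cite{cy}. The second is due to \cite{bbk}, who combine substitutability (SUB) with Individually Rational Persistence (IRP): an agent who takes on a new contract keeps its old ones. Their Symmetric Matching Algorithm (SMA) examines one contract per round, and so takes $n$ rounds in a market with $n$ contracts. Deferred acceptance has a worst case of the same order under PI. Judged by these algorithms, the two domains look equally slow.

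We show that the gap between them is exponential. Our main result, Theorem~\ref{thm:main}, is that under SUB and IRP an exactly stable matching can be reached in $O(\log^2 n)$ rounds with high probability. Firms make simultaneous offers, and workers answer with the acceptance test of SMA. Every answer is final, and agents communicate only with their potential partners. Nothing further is assumed about the sets of contracts an agent is willing to hold. In particular, they need not be described by quotas, a matroid, or a short list of conflicts.

The difficulty is that a firm's offers fit together as a package. A few refusals may change entirely what else the firm can take, and its revised package may suffer the same fate. Our process has each firm build its package from a random sample of its contracts, and halves the sample size from one step to the next. The firm treats the sample as a sequential hiring problem and solves that problem optimally. Randomness ensures that refusals reveal many other hopeless contracts. Optimality ensures that acceptances use up the firm's room to hire.

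Theorem~\ref{thm:lower} shows that nothing comparable is possible under PI, or even when only one side is path independent and the other persistent. The bounds apply to all randomized communication protocols, centralized or not, with unlimited computation. For messages of polynomial length, the worst-case numbers of rounds are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
One side & Other side & Rounds needed for stability\\
\midrule
SUB and IRP & SUB and IRP & $O(\log^2 n)$\\
SUB and IRP & PI & between $\Omega(n/\log^2 n)$ and $O(n)$\\
PI & PI & between $\Omega(n/\log n)$ and $O(n)$\\
\bottomrule
\end{tabular}
\end{center}

The separation carries over to many-to-one markets. With firms that satisfy SUB and IRP, and workers whose strict choices form chains of at most $h$ contracts, $O(h\log^2 n)$ rounds suffice (Theorem~\ref{thm:mo}). With path-independent firms, nearly $n$ rounds are needed already for $h=2$.

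Our results count rounds of interaction among agents who follow the prescribed procedure. They do not concern incentives. A firm's private hiring problem may also be computationally hard. Proposition~\ref{prop:eval} shows that this cannot be avoided in general: agents limited to polynomially many evaluations of their own correspondences may need $\Omega(\sqrt{n/\log n})$ rounds.

\subsection{Literature Review}

The model is that of matching with contracts \citep{hm}. The role of irrelevance of rejected contracts (IRC) in it was identified by \cite{as}. \cite{bhi} weaken IRC, and \cite{bbk} replace it by IRP. We take IRP, the acceptance test of SMA, and the many-to-one model of Section~\ref{sec:mo} from the latter paper. Under SUB and IRP, the sets an agent is willing to hold form a general upper-bound constraint in the sense of \cite{kk}.

\textbf{Communication in markets.} \cite{segal} and \cite{gnor} study the number of bits that stability requires. \cite{dno} propose the number of rounds as a measure of interaction and study it for approximately efficient allocation. We use this measure for exact stability. For marriage markets, \cite{kp} prove round lower bounds in networks with limited bandwidth, and \cite{orr} reach almost stable matchings in polylogarithmically many rounds. Preference lists can be published in a single round of our model, so our lower bounds have a different source. They embed pointer chasing in a market, and the information argument follows \cite{nw}.

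\textbf{Relation to parallel search.} Under SUB and IRP, a stable matching is a maximal set of contracts that all agents can hold. With unit quotas this is a maximal matching, which \cite{ii} find in $O(\log n)$ rounds. For arbitrary families closed under subsets, the closest work is \cite{kuw}. Their algorithm with feasibility queries gives $O(\sqrt n)$ rounds in our setting, the best earlier bound we know of. They also obtain polylogarithmically many rounds from an oracle that reports the size of a largest feasible subset. In a market, that number depends on everyone's private information, so no agent can supply it.

We borrow from them the idea of measuring how much of a random sample is feasible. Our measure is sequential and depends on a single firm's correspondence. Lemma~\ref{lem:refuse} is in the spirit of the sampling lemma of \cite{kkt}. Algorithms for maximal independent sets in hypergraphs \citep{knpr,harris} work with an explicit list of conflicts, which here may be exponentially long.

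Section~\ref{sec:model} sets out the model. Section~\ref{sec:mm} gives the offer process and the main result. Section~\ref{sec:pi} gives the lower bounds under path independence, and Section~\ref{sec:mo} treats many-to-one markets. Proofs not given in the text are in the Appendix.

\section{Model}\label{sec:model}

Let $F$, $W$ and $X$ be finite sets of firms, workers and contracts. Contract $x$ names a firm $f(x)$ and a worker $w(x)$, and several contracts may name the same pair. For $S\subseteq X$ and an agent $i$, let $S_i$ be the contracts in $S$ that name $i$. We write $S+x$ for $S\cup\{x\}$, and put $n=|X|\ge1$ and $\Delta=\max_f|X_f|$. Logarithms are to base two, except for $\ln$.

Agent $i$ has a choice correspondence $C_i:2^{X_i}\to2^{X_i}$ with $C_i(S)\subseteq S$. A set $S\subseteq X_i$ is \emph{individually rational (IR)} for $i$ if $C_i(S)=S$. A \emph{matching} is a set $\nu\subseteq X$. It is IR if every $\nu_i$ is IR for $i$.

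\begin{definition}[CY-stability]
A non-empty $Z\subseteq X\setminus\nu$ \emph{blocks} $\nu$ if $Z_i\subseteq C_i(\nu_i\cup Z_i)$ for all $i$. A matching is \emph{CY-stable} if it is IR and no set blocks it.
\end{definition}

The \emph{market structure}, consisting of the agents, the contracts and their endpoints, is public. Only agent $i$ knows $C_i$.

\begin{definition}[Protocol]
In each round of a \emph{protocol with $L$-bit messages}, all agents simultaneously post $L$ bits each. An agent's post may depend on its own correspondence, on all earlier posts, and on random bits. The output is a matching determined by the posts and the random bits.
\end{definition}

This definition allows a clearinghouse that questions the agents adaptively, since anyone can compute its next question from the posts. Our lower bounds hold at this level of generality. Our offer process uses much less.

\section{The many-to-many matching problem}\label{sec:mm}

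We use the two axioms of \cite{bbk}.

\begin{axiom}[Substitutability, SUB]
If $A\subseteq B\subseteq X_i$, then $C_i(B)\cap A\subseteq C_i(A)$.
\end{axiom}

\begin{axiom}[Individually Rational Persistence, IRP]
If $S$ is IR for $i$, $x\notin S$ and $x\in C_i(S+x)$, then $S\subseteq C_i(S+x)$.
\end{axiom}

\begin{observation}\label{obs}
Suppose all agents satisfy SUB.
\begin{enumerate}[label=(\roman*)]
\item Subsets of IR sets are IR.
\item An IR matching is CY-stable if and only if no single contract blocks it.
\item If $C_i$ also satisfies IRP, $S$ is IR and $x\notin S$, then $x\in C_i(S+x)$ if and only if $S+x$ is IR.
\end{enumerate}
\end{observation}

Parts (i) and (ii) follow directly from SUB, and (iii) restates IRP.\footnote{Part (ii) is the content of Lemma 1 in \cite{bbk}.} Conversely, let $\mathcal I$ be any family that contains $\emptyset$ and is closed under subsets. Put $C(S)=S$ for $S\in\mathcal I$ and $C(S)=\emptyset$ otherwise. This correspondence satisfies SUB and IRP, and its IR sets are the members of $\mathcal I$. We call it the correspondence \emph{generated by} $\mathcal I$.

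A natural way to speed up SMA is to let each firm offer as many contracts as it can hold. This alone does not suffice.

\begin{example}[Largest packages can be slow]
One firm and one worker share $n=r^2$ contracts. The firm can hold any $r$ of them. The worker privately divides the contracts into $r$ groups of size $r$, and can hold one from each group. If each package that the firm offers happens to lie within one group, only one contract is signed at a time. The market then needs $\sqrt n$ exchanges.
\end{example}

\subsection{The Halving Offers Algorithm (HOA)}

\textbf{Holdings.} The algorithm maintains the set $H$ of signed contracts, initially empty. A contract $x\notin H$ is \emph{open} if $H_i+x$ is IR for both of its endpoints $i$. Let $O_f(H)$ be the set of open contracts of firm $f$. A \emph{package} for $f$ at $H$ is a set $Q\subseteq O_f(H)$ such that $H_f\cup Q$ is IR for $f$.

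\textbf{The firm's search problem.} Fix a non-empty pool $N\subseteq X_f$ and an integer $m$. Contracts $y_1,\dots,y_m$ are drawn independently and uniformly from $N$. A \emph{search rule} decides whether to keep $y_t$ after seeing $y_1,\dots,y_t$ and before seeing later draws. It may use randomness that is independent of the draws. The kept contracts must be distinct and must form a package at $H$. A rule is \emph{optimal} if it maximizes the expected number kept. Backward induction gives a deterministic optimal rule, which the firm can find from $C_f$, $H_f$, $O_f(H)$ and $N$.

\textbf{The workers' reply.} Each worker goes through the firms in an order she has fixed in advance. She takes each firm's offers to her in the order in which that firm lists them. She accepts $x$ if $x\in C_w(H_w+x)$, in which case $x$ joins $H$ at once. Otherwise she refuses it. She then tells each firm which of their common contracts she can no longer add to her holding.

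\begin{algorithm}[H]
\caption{Halving Offers Algorithm (HOA)}\label{alg}
\begin{algorithmic}[1]
\State $H\gets\emptyset$ and $d\gets\lceil\log\Delta\rceil$
\State each worker $w$ reports the contracts $x$ with $C_w(\{x\})=\emptyset$
\For{each phase $1,\dots,P$}
  \State each firm fixes its pool $N_f\gets O_f(H)$; firms with empty pools stay idle
  \State each firm offers a largest package, in any order; workers reply \Comment{step $0$}
  \For{$j=1,\dots,d$} \Comment{step $j$}
    \State each firm applies an optimal search rule to $2^{d-j}$ fresh draws from $N_f$
    \State each firm offers the kept contracts, in the order drawn; workers reply
  \EndFor
\EndFor
\State \Return $H$
\end{algorithmic}
\end{algorithm}

Different firms draw independently. A \emph{step} consists of one round of offers and one round of replies. Thus $T$ steps form a protocol with $2T+1$ rounds and messages of $O(n\log n)$ bits.

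\subsection{The main result (many-to-many)}

\begin{theorem}\label{thm:main}
Suppose every agent satisfies SUB and IRP. Then HOA keeps $H$ individually rational, never removes a contract from it, and offers each contract at most once. After $P$ phases, the expected number of blocking contracts that name firm $f$ is at most $2^{-P}|X_f|$. In particular, for $0<\varepsilon<1$, the matching is CY-stable with probability at least $1-\varepsilon$ after
\[
\big(\lceil\log\Delta\rceil+1\big)\,\big\lceil\log(n/\varepsilon)\big\rceil
\]
steps.
\end{theorem}

We outline the argument. The blocking contracts are exactly the open ones, so we must show that each phase halves their expected number. Fix a firm. Let $V_m$ be the value of its search problem with $m$ draws, and call $V_m/m$ its \emph{yield}.

Suppose the firm makes $m$ draws and all its offers are accepted. This step, followed by an optimal search with $m$ further draws, is one way to handle $2m$ draws. The step alone collects at least half of $V_{2m}$ in expectation, so at most half is left. Hence the expected yield with $m$ draws after the step is at most the yield with $2m$ draws before it.

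Refusals add an error to this comparison. The firm commits on each draw before seeing the next, so the set of contracts that workers would refuse is fixed before each draw is made. The error is therefore at most the fraction of the pool that closes during the step.

These comparisons telescope as $m$ is halved. At the start, the yield is at most the fraction of the pool closed in step $0$. At the end, the yield with one draw is the fraction still open. So, in expectation, no more contracts remain open than have closed.

Like SMA, the process can be run without a designated proposing side. It does not even need the market to have two sides.

\begin{corollary}\label{cor:sym}
Suppose each contract names two distinct agents, with no division into firms and workers, and all agents satisfy SUB and IRP. Put $\Delta=\max_i|X_i|$. Before each phase, let every agent toss a fair coin to decide whether it acts as a firm or as a worker, and run the phase on the contracts whose endpoints have different roles. After $P$ phases, the matching is CY-stable with probability at least $1-n(3/4)^P$.
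\end{corollary}

Workers in HOA never look ahead. Nor does a firm whose IR sets form a matroid, as with a quota, since keeping every open draw that fits is then optimal. A general firm may have to examine very many of its own menus. The next result shows that some agent must do so in any fast procedure. Say that agent $i$ \emph{evaluates} $S$ when it looks up $C_i(S)$.

\begin{proposition}\label{prop:eval}
Let $q\ge n\ge2$, and let one firm and one worker share $n$ contracts. Suppose they can access their own correspondences only through evaluations, at most $q$ in total. Evaluations may be chosen adaptively within a round, and messages may be of any length. A protocol that finds a CY-stable matching with probability at least $1/2$ on every profile satisfying SUB and IRP needs at least $\lfloor\sqrt{n/(30\ln q)}\rfloor$ rounds.
\end{proposition}

\section{The matching problem under path independence}\label{sec:pi}

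\begin{axiom}[Irrelevance of rejected contracts, IRC]
If $C_i(B)\subseteq A\subseteq B$, then $C_i(A)=C_i(B)$.
\end{axiom}

A correspondence is path independent if and only if it satisfies SUB and IRC \citep{am}. When all agents are path independent, deferred acceptance finds a CY-stable matching in $O(n)$ rounds \citep{cy}.

The same bound holds when workers satisfy PI and firms satisfy SUB and IRP. Let $R$ be the set of contracts refused so far. Each worker offers $C_w(X_w\setminus R)$, and each firm permanently accepts, one at a time, the new offers it can add. By SUB, accepted contracts continue to be offered. Within $n+1$ steps there is a step with no refusal, and the matching $\nu$ is then IR with $\nu_w=C_w(X_w\setminus R)$. A contract in $R$ cannot block, because its firm still cannot add it. Any other $x\notin\nu$ cannot block, because IRC gives $C_w(\nu_w+x)=\nu_w$ for $w=w(x)$.

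\subsection{Result (path independence)}

Both linear bounds are close to the best possible.

\begin{theorem}\label{thm:lower}
Let $L\ge n\ge2$ and $b=\lceil6\log L\rceil$. In each case below, there is a market structure with at most $n$ contracts on which the following holds. For every protocol with $L$-bit messages and fewer than $k$ rounds, there is a profile of the stated kind on which its output is CY-stable with probability at most $2/L$.
\begin{enumerate}[label=(\roman*)]
\item $k=\lfloor n/(4b)\rfloor$, and all agents satisfy PI. There are two firms, and each worker chooses the best available of two strictly ranked contracts.
\item $k=2\lfloor n/(4b^2)\rfloor-1$. There is one firm, which satisfies SUB and IRP, and one worker, who satisfies PI.
\end{enumerate}
\end{theorem}

For polynomial $L$, these are the bounds $\Omega(n/\log n)$ and $\Omega(n/\log^2n)$. The theorem also shows that long messages help little: with $L=2^{n^{o(1)}}$, both cases need $n^{1-o(1)}$ rounds. In (ii), the roles of firm and worker can be exchanged.

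The proof arranges the contracts in levels. In every stable matching, the outcome at one level encodes a string of $b$ bits. Two agents take turns applying private functions to this string, and the result determines the outcome at the next level. An agent who does not yet know its input string cannot say much that is useful, since there are far more strings than bits in a message. Path independence permits this construction because early contracts can take precedence over later ones. Under IRP, a conflict prevents whichever of its contracts is added last.

\section{The many-to-one matching problem}\label{sec:mo}

We now let each worker hold at most one contract. A contract $x$ is \emph{acceptable} to $w$ if $C_w(\{x\})=\{x\}$. For distinct contracts, write $x\,P_w\,y$ if $C_w(\{x,y\})=\{x\}$. The following axiom and definition are from \cite{bbk}.

\begin{axiom}[Binary acyclicity, BA]
The relation $P_w$ has no cycle.
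\end{axiom}

\begin{definition}[MO-stability]
An IR matching with $|\nu_w|\le1$ for all workers is \emph{MO-stable} if no $x\notin\nu$, with $f=f(x)$ and $w=w(x)$, satisfies both $x\in C_f(\nu_f+x)$ and $C_w(\nu_w+x)=\{x\}$.
\end{definition}

\subsection{The algorithm}

The \emph{tier} of an acceptable contract $x$ is the largest $s$ for which there is a chain $x_1\,P_w\cdots P_w\,x_s=x$ of acceptable contracts. Let $h$ be the largest tier in the market. A worker who switches only for a substantial improvement may have many contracts but few tiers.

\emph{Tiered HOA} has stages $s=1,\dots,h$. Stage $s$ runs $P$ phases of HOA on the tier-$s$ contracts of the workers who are still unmatched. Firms keep their earlier holdings. Each worker acts as if she could hold any one of these contracts, and no more.

\subsection{Result (many-to-one)}

\begin{theorem}\label{thm:mo}
Suppose firms satisfy SUB and IRP, and workers satisfy SUB and BA with at most $h$ tiers. For $0<\varepsilon<1$ and $P=\lceil\log(n/\varepsilon)\rceil$, tiered HOA takes at most $hP(\lceil\log\Delta\rceil+1)$ steps and returns an MO-stable matching with probability at least $1-\varepsilon$.
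\end{theorem}

The markets of Theorem~\ref{thm:lower}(i) are many-to-one with $h=2$, and MO-stability coincides with CY-stability in them. So, for the same class of workers, the choice between IRP and IRC on the firm side decides whether the number of rounds is polylogarithmic or nearly linear.

\section{Conclusion}

Persistence and path independence both guarantee a stable matching under substitutability, but they demand very different amounts of interaction. When all agents are persistent, polylogarithmically many exchanges of binding offers suffice. When even one side is path independent, no protocol with polynomial messages improves on the linear worst case by more than a polylogarithmic factor.

We leave three questions open. The first is whether $O(\log n)$ rounds suffice under SUB and IRP. The second is whether some protocol avoids the factor $h$ in Theorem~\ref{thm:mo}. The worker in Theorem~\ref{thm:lower}(ii) holds many contracts, so that result does not rule this out. The third is whether fast procedures can give agents an incentive to follow them.

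\appendix
\section*{Appendix}

\section{The many-to-many matching problem}

\subsection{Proof of Theorem \ref{thm:main}}

A worker's holding stays IR by Observation~\ref{obs}(iii). A firm gains a subset of a package in each step, so its holding stays IR by Observation~\ref{obs}(i). No contract is ever removed from $H$. Hence a contract that is not open never becomes open. An offered contract is either signed or cannot be added by its worker, so it is no longer open and is not offered again. By Observation~\ref{obs}(iii), the open contracts are exactly those that block $H$.

It remains to count them. Fix a firm $f$ and a phase, and condition on the history before the phase. Write $N=N_f$ and $a=|N|$, and assume $a\ge1$. Throughout the phase, $O_f(H)\subseteq N$. Let $V_m(H)$ be the expected number of contracts kept by an optimal search rule at $H$ with $m$ draws from $N$.

\begin{lemma}\label{lem:sub}
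$V_{2m}(H)\le2V_m(H)$.
\end{lemma}

\begin{proof}
Take an optimal rule for $2m$ draws. Subsets of packages are packages. So its decisions on the first $m$ draws form a search rule for $m$ draws. Its decisions on the last $m$ draws do too, if we regard the first $m$ draws as independent randomness. Each half therefore keeps at most $V_m(H)$ contracts in expectation.
\end{proof}

Now consider a step $j\ge1$ with $m$ draws, which starts at $H$ and ends at $H'$. In the next two lemmas, expectations are conditional on the history before this step. Let $A$ and $R$ be the numbers of $f$'s offers that are accepted and refused, so that
\begin{equation}\label{eq:offers}
\E[A]+\E[R]=V_m(H).
\end{equation}
Let $c=|O_f(H)\setminus O_f(H')|$ be the number of $f$'s contracts that close in the step.

Let $y_1,\dots,y_m$ be $f$'s draws. Let $\omega$ collect the draws of all other firms in this step; it is independent of $f$'s draws. For $t\le m$, let $H_w^t$ be worker $w$'s holding once she has dealt with the firms that precede $f$ in her order and with $f$'s offers to her among the first $t-1$ draws. The firm decides on each draw before seeing the next. Therefore
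\begin{equation}\label{eq:past}
H^t_w\text{ is a function of }(\omega,y_1,\dots,y_{t-1}),\qquad\text{and}\qquad H_w^t\subseteq H'_w .
\end{equation}
If the $t$-th draw is offered, it is accepted exactly when $H^t_{w(y_t)}+y_t$ is IR for $w(y_t)$.

\begin{lemma}\label{lem:refuse}
$\E[R]\le(m/a)\,\E[c]$.
\end{lemma}

\begin{proof}
Let $B_t$ be the set of $x\in O_f(H)$ such that $H^t_{w(x)}+x$ is not IR for $w(x)$. The $t$-th draw leads to a refusal only if $y_t\in B_t$. By \eqref{eq:past}, $B_t$ is independent of $y_t$, so this event has probability $\E|B_t|/a$. By \eqref{eq:past} and Observation~\ref{obs}(i), no member of $B_t$ is open at $H'$, so $|B_t|\le c$. Summing over $t$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:concat}
$\E[A]+\E[V_m(H')]\le V_{2m}(H)$.
\end{lemma}

\begin{proof}
We construct a search rule at $H$ for $2m$ draws that uses $\omega$ as its independent randomness. The rule depends on the other agents' correspondences. This is harmless, because the profile is fixed and $V_{2m}(H)$ is a maximum over all rules.

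Among the first $m$ draws, keep exactly those that HOA would offer and the worker would accept. By \eqref{eq:past}, the decision on $y_t$ depends only on $(\omega,y_1,\dots,y_t)$. The set kept is $H'_f\setminus H_f$, which has size $A$. The whole matching $H'$ is determined by $(\omega,y_1,\dots,y_m)$.

On the last $m$ draws, follow an optimal rule at $H'$. It keeps a set $Q\subseteq O_f(H')\subseteq O_f(H)$ that is disjoint from $H'_f$, with $H'_f\cup Q$ IR. Thus $(H'_f\setminus H_f)\cup Q$ is a package at $H$. Its expected size is $\E[A]+\E[V_m(H')]$.
\end{proof}

Combining \eqref{eq:offers} with the three lemmas gives
\begin{equation}\label{eq:step}
\E[V_m(H')]\;\le\;V_{2m}(H)-V_m(H)+\E[R]\;\le\;\tfrac12V_{2m}(H)+\frac ma\,\E[c].
\end{equation}

For $j=0,\dots,d$, let $H^{(j)}$ be the matching after step $j$. Let $c_j$ be the number of $f$'s contracts that close in step $j$, and put
\[
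u_j=\frac{a}{2^{d-j}}\;V_{2^{d-j}}\big(H^{(j)}\big).
\]
Multiply \eqref{eq:step} by $a/m$, with $m=2^{d-j}$, and average over the earlier steps of the phase. This gives $\E[u_j]\le\E[u_{j-1}]+\E[c_j]$ for $j\ge1$.

We now identify the two ends. Let $\alpha$ be the size of the package offered in step $0$. All its contracts close, so $\alpha\le c_0$. A package at $H^{(0)}$ was also a package at the start of the phase, so it has size at most $\alpha$. Since $a\le2^d$, we get $u_0\le\alpha\le c_0$. With a single draw, it is optimal to keep the draw whenever it is open. So $u_d=|O_f(H^{(d)})|$. It follows that
\[
\E\big|O_f(H^{(d)})\big|\;\le\;\sum_{j=0}^d\E[c_j]\;=\;a-\E\big|O_f(H^{(d)})\big|,
\]
that is, $\E|O_f(H^{(d)})|\le a/2$. This also holds when $a=0$.

By induction, after $P$ phases firm $f$ has at most $2^{-P}|X_f|$ open contracts in expectation. The probability that any contract is open is thus at most $n2^{-P}$. If none is open, $H$ is CY-stable by Observation~\ref{obs}(ii). Each phase has $d+1$ steps, and taking $P=\lceil\log(n/\varepsilon)\rceil$ completes the proof. \qed

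\subsection{Proof of Corollary \ref{cor:sym}}

Condition on the matching $H$ before a phase and on the coins. Let $Y$ be the set of open contracts whose endpoints have different roles. The phase is the first phase of HOA in a two-sided market on $Y$. In that market, agent $i$ has the correspondence generated by $\{S\subseteq Y_i:H_i\cup S\text{ is IR for }i\}$. By Theorem~\ref{thm:main}, at least half of $Y$ closes in expectation.

Each open contract lies in $Y$ with probability $1/2$. So each phase multiplies the expected number of open contracts by at most $3/4$. Observation~\ref{obs} does not use the division into sides, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:eval}}

Let $k=\lfloor\sqrt{n/(30\ln q)}\rfloor$. We may assume $k\ge1$, which implies $q\ge20$. Put
\[
\xi=q^{-3},\qquad s=\lceil12k\ln q\rceil,\qquad\theta_i=\frac{i}{2k}\quad(0\le i\le k).
\]
Then $ks\le13k^2\ln q<n/2$.

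\textbf{Tests.} We use random monotone conditions with sharp thresholds, of the kind used by \cite{tal}. For $i=1,\dots,k$, \emph{test} $i$ consists of $M_i=\lceil\xi(1-\theta_i)^{-s}\rceil$ random sets. Each is formed by $s$ uniform draws from $X$, and all draws are independent. A set $S$ \emph{passes} test $i$ if it is disjoint from at least one of these sets.

Since $(1-\theta_i)/(1-\theta_{i-1})\le e^{-1/(2k)}$, we have
\[
\xi(1-\theta_i)^{-s}(1-\theta_{i-1})^s\ge\xi q^6=1/\xi .
\]
In particular $M_i\le2\xi(1-\theta_i)^{-s}$. For a fixed set $S$, it follows that:
\begin{enumerate}[label=(\alph*)]
\item if $|S|>\theta_in$, then $S$ passes test $i$ with probability at most $M_i(1-\theta_i)^s\le2\xi$;
\item if $|S|\le\theta_{i-1}n$, then $S$ fails test $i$ with probability at most $\exp(-M_i(1-\theta_{i-1})^s)\le e^{-1/\xi}\le\xi$.
\end{enumerate}

\textbf{The profile.} The firm owns the odd tests and the worker owns the even ones. A set $S$ is IR for an agent if it passes every test the agent owns, and also every other test $i$ for which $|S|>\theta_in$. These families contain $\emptyset$ and are closed under subsets. We take the correspondences they generate, so an evaluation reveals only whether a set is IR.

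A set is IR for both agents exactly when it passes all tests. A stable matching is a maximal such set. It is therefore the complement of a union of $k$ sets, one from each test. So every stable matching passes test $k$ and has more than $n/2=\theta_kn$ contracts.

\textbf{A fictitious run.} Take a protocol with at most $k-1$ rounds and fix its random bits. For an agent in round $t$, let $\tau\in\{t,t+1\}$ be the test that the agent does not own. In the fictitious run, we tell the agent that $S$ is IR exactly when $|S|\le\theta_\tau n$ and $S$ meets the agent's requirements for tests $1,\dots,\tau-1$. We stop this run if it attempts more than $q$ evaluations.

By induction, the first $t$ rounds of the fictitious run depend only on tests $1,\dots,t$. Moreover, the sets that the agent evaluates in round $t$ depend only on tests $1,\dots,\tau-1$. An answer is false only if $|S|>\theta_\tau n$ and $S$ passes test $\tau$, or if $|S|\le\theta_\tau n$ and $S$ fails a test later than $\tau$. By (a) and (b), each answer is false with probability at most $2k\xi$.

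If no answer is false, the true and fictitious runs coincide. The fictitious output is independent of test $k$, so by (a) it is stable with probability at most $2\xi$. The true output is thus stable with probability at most $2kq\xi+2\xi<1/2$. Averaging over the protocol's random bits, there is a profile on which it succeeds with probability below $1/2$. \qed

\section{The matching problem under path independence}

\subsection{Pointer chasing}

We may assume $k\ge1$ in Theorem~\ref{thm:lower}, so that $k,b\le n\le L$. Let $D=2^b\ge L^6$. Let $g_1,\dots,g_k$ be independent uniformly random functions from $\{0,1\}^b$ to itself. One party knows the functions with odd index, and the other knows those with even index. Let $p_0$ be the zero string, and put $p_\ell=g_\ell(p_{\ell-1})$. The next lemma is a version of the bound of \cite{nw}. We include a proof because our rounds are simultaneous.

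\begin{lemma}\label{lem:pointer}
A two-party protocol with $L$-bit messages and at most $k-1$ rounds outputs $p_k$ with probability at most $2/L$.
\end{lemma}

\begin{proof}
We may fix the random bits and assume exactly $k-1$ rounds. Let $G_t$ consist of the posts of the first $t$ rounds together with $p_1,\dots,p_t$. List these items round by round. Each is a function of one party's input and of earlier items, so the two inputs are independent given $G_t$.

For $t\le k-1$, let $\delta_t$ be the expected total variation distance between the law of $p_{t+1}$ given $G_t$ and the uniform law. Then $\delta_0=0$.

Fix $t\le k-2$. Call the party who knows $g_{t+1}$ the first party, so that the second knows $g_{t+2}$. Let $Z$ consist of $G_t$ and the second party's post in round $t+1$. Conditional independence has two consequences. The law of $p_{t+1}$ given $Z$ is its law given $G_t$. Also, $G_{t+1}$ adds to $Z$ only functions of $Z$ and the first party's input, so the law of $g_{t+2}$ given $G_{t+1}$ is its law given $Z$.

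Let $e(Z,p)\in[0,1]$ be the distance from uniform of the law of $g_{t+2}(p)$ given $Z$. The two facts above give
\[
\delta_{t+1}=\E[e(Z,p_{t+1})]\le\delta_t+\frac1D\sum_p\E[e(Z,p)].
\]
The values $g_{t+2}(p)$ are independent, so their mutual informations with $Z$ sum to at most the entropy of $Z$. That entropy is at most $k(2L+b)\le3L^2$ bits. By the inequalities of Pinsker and Jensen,
\[
\frac1D\sum_p\E[e(Z,p)]\le\Big(\frac1D\sum_pI\big(g_{t+2}(p);Z\big)\Big)^{1/2}\le\frac{\sqrt3}{L^2}.
\]
Hence $\delta_{k-1}\le\sqrt3/L$. The output is a function of $G_{k-1}$, so it equals $p_k$ with probability at most $\delta_{k-1}+1/D\le2/L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In each case we fix a market structure and build a profile from $g_1,\dots,g_k$. One agent's correspondence depends only on the odd functions, a second agent's only on the even functions, and all others are fixed. We show that $p_k$ can be read from any stable matching. Two parties can simulate a protocol for this market, since the posts of the other agents are determined by earlier posts and the random bits. Lemma~\ref{lem:pointer} then bounds the average success probability by $2/L$, which proves the theorem.

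Let $J=\{1,\dots,b\}\times\{0,1\}$. Write $p[j]$ for the $j$-th bit of a string $p$. The \emph{code} of $p$ is $K(p)=\{(j,p[j]):1\le j\le b\}\subseteq J$. All codes have size $b$, so none contains another.

\textbf{Case (i).} There are two firms. One owns the odd levels $\ell\le k$ and the other owns the even levels. Each level has $2b$ workers, indexed by $J$. A worker's \emph{first} contract is with the owner of her level, and her \emph{second} is with the other firm. She chooses the first if it is available, and otherwise the second if it is available. There are $4bk\le n$ contracts.

From a menu $S$, a firm chooses all second contracts. It also chooses all first contracts, with these exceptions:
\begin{itemize}
\item At level $1$, the owner rejects the workers in $K(g_1(p_0))$.
\item At level $\ell\ge2$, the owner rejects the workers in $K(g_\ell(p))$, for every $p$ such that $S$ contains the second contracts of all level-$(\ell-1)$ workers in $K(p)$.
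\end{itemize}
Enlarging a menu can only add rejections, so SUB holds. Rejections depend only on the second contracts in the menu, and these are always chosen, so IRC holds. The workers clearly satisfy PI.

Let $\nu$ be stable. Every worker is matched, since otherwise her second contract blocks. A worker holds her first contract $x$ exactly when its firm $f$ chooses $x$ from $\nu_f+x$. One direction is individual rationality and the other is the absence of blocking.

Let $E_\ell\subseteq J$ index the level-$\ell$ workers who hold their second contracts. Then $E_1=K(p_1)$. If $E_{\ell-1}=K(p_{\ell-1})$, the only string whose code lies in $E_{\ell-1}$ is $p_{\ell-1}$, and so $E_\ell=K(p_\ell)$. Thus $E_k$ reveals $p_k$.

\textbf{Case (ii).} Here $k$ is odd. For each odd level $\ell\le k$ and each $(j,\sigma)\in J$, create a \emph{cell} of $2b$ contracts, indexed by $J$. There are $4b^2(k+1)/2\le n$ contracts. Let $K_{\ell,j,\sigma}(p)$ be the copy of $K(p)$ in cell $(\ell,j,\sigma)$.

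\emph{The firm.} Call $K_{\ell,j,\sigma}(p)$ \emph{forbidden} if $g_\ell(p)[j]\ne\sigma$. The firm has the correspondence generated by the sets that contain no forbidden set. It satisfies SUB and IRP, and depends only on the odd functions.

\emph{The worker.} For a menu $S$, define sets of strings $\Pi_0(S),\Pi_2(S),\dots,\Pi_{k-1}(S)$ as follows. Put $\Pi_0(S)=\{p_0\}$. For odd $\ell<k$, call a string $z$ a \emph{reply} at level $\ell$ if there is $p\in\Pi_{\ell-1}(S)$ with
\[
K_{\ell,j,1-z[j]}(p)\not\subseteq S\qquad\text{for all }j.
\]
Let $\Pi_{\ell+1}(S)$ consist of the strings $g_{\ell+1}(z)$, over all replies $z$ at level $\ell$. Let $U(S)$ be the union of the sets $K_{\ell,j,\sigma}(p)$ over all cells $(\ell,j,\sigma)$ and all $p\in\Pi_{\ell-1}(S)$. Define
\[
C_w(S)=S\cap U(S).
\]
This depends only on the even functions.

Enlarging $S$ can only shrink each $\Pi_\ell(S)$, and hence $U(S)$. So SUB holds. The recursion tests only whether contracts of $U(S)$ belong to $S$. If $C_w(S)\subseteq S'\subseteq S$, then $S$ and $S'$ agree on these contracts, and induction on $\ell$ gives $\Pi_\ell(S')=\Pi_\ell(S)$. Hence $C_w(S')=C_w(S)$, and IRC holds.

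\emph{Stable matchings.} Let $\nu$ be stable. We show by induction over odd $\ell$ that $\Pi_{\ell-1}(\nu)=\{p_{\ell-1}\}$. This is true for $\ell=1$. Assume it for $\ell$, fix a cell $(\ell,j,\sigma)$, and write $K^*=K_{\ell,j,\sigma}(p_{\ell-1})$.

The set $\Pi_{\ell-1}$ depends only on contracts at levels below $\ell$. So, for $x$ in this cell, the worker chooses $x$ from $\nu+x$ exactly when $x\in K^*$. In particular, the part of $\nu$ in the cell lies within $K^*$. There are two possibilities.
\begin{itemize}
\item If $\sigma\ne p_\ell[j]$, then $K^*$ is forbidden. So $K^*\not\subseteq\nu$.
\item If $\sigma=p_\ell[j]$, then $K^*$ contains no forbidden set. Each forbidden set lies within one cell, so the firm could add any contract of $K^*\setminus\nu$, and that contract would block. So $K^*\subseteq\nu$.
\end{itemize}
For $\ell<k$, it follows that $p_\ell$ is the only reply at level $\ell$, and $\Pi_{\ell+1}(\nu)=\{p_{\ell+1}\}$. This completes the induction.

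For $\ell=k$, the same two possibilities show that $p_k[j]$ is the unique $\sigma$ for which $\nu$ has $b$ contracts in cell $(k,j,\sigma)$. Thus $\nu$ reveals $p_k$. \qed

\section{The many-to-one matching problem}

\subsection{Proof of Theorem \ref{thm:mo}}

Condition on the matching $H$ before a stage, and let $Y$ be the set of contracts used in that stage. The stage runs HOA in a market on $Y$. In it, firm $f$ has the correspondence generated by $\{S\subseteq Y_f:H_f\cup S\text{ is IR for }f\}$, and each worker has the one generated by the sets of size at most one. By Theorem~\ref{thm:main}, the stage leaves at most $2^{-P}|Y|$ of its contracts open in expectation.\footnote{The proof of Theorem~\ref{thm:main} uses only that $2^d$ is at least the size of each pool, so the same $d$ serves in all stages.} Each contract is used in at most one stage. So, with probability at least $1-n2^{-P}\ge1-\varepsilon$, no stage leaves a contract open. Assume this happens, and let $\nu$ be the output.

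\emph{Individual rationality.} Firms' holdings remain IR throughout. Each worker holds nothing or one acceptable contract.

\emph{No blocking.} Suppose $x\notin\nu$ satisfies $C_w(\nu_w+x)=\{x\}$, where $w=w(x)$. By SUB, $x$ is acceptable. Let $s$ be its tier. Either $w$ is unmatched in $\nu$, or $\nu_w=\{y\}$ with $x\,P_w\,y$, in which case the tier of $y$ exceeds $s$. In both cases $w$ was unmatched at the end of stage $s$.

The contract $x$ was not open at that point, so its firm $f$ could not add it. The firm's holding has only grown since then. Hence $\nu_f+x$ is not IR, and $x\notin C_f(\nu_f+x)$ by Observation~\ref{obs}(iii). So $x$ does not block, and $\nu$ is MO-stable. \qed

\end{document}
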